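\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage[left=1in,right=1in,top=1in,bottom=1.5in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\opterr}{\Delta_{\mathrm{opt}}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\KL}{{\mathsf{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{{\mathcal{N}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\myendproof}{\hfill$\square$}

\title{An elementary proof of the oracle inequality\\for Schr\"odinger potential estimation}
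\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We revisit the Kullback--Leibler oracle inequality of Puchkin, Suchkov, Naumov, and Belomestny for empirical risk minimization over Schr\"odinger log-potentials, with an Ornstein--Uhlenbeck reference process and a bounded sub-Gaussian target density. We give a short self-contained proof based on Jensen's inequality, one inequality for the function $e^u - 1 - u$, and a union bound over a grid. It needs neither mixing estimates for the reference process nor empirical process theory. The theorem is recovered in full, including its leading constant one and its dependence on the dimension, and the statistical error comes out slightly smaller.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge turns noise into data by a minimal change of a reference diffusion \citep{daipra91, leonard14}, which makes it a natural generative model. The change is encoded in a single function, the log-potential, and this function has to be learned from a sample. We work in the framework of \citet{puchkin25}. The reference is an Ornstein--Uhlenbeck process in $\R^d$, started from a known density $\rho_0$. Its transition density over the time interval $[0, T]$ is denoted by $\sfq_T(y \mid x)$, and we write $\cT_T[f](x) = \int f(y) \, \sfq_T(y \mid x) \, \dd y$. The process controlled by a log-potential $\varphi$ has the terminal density
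\begin{equation}
    \label{eq:model}
    \rho_T^\varphi(y) = \int\limits_{\R^d} \pi^\varphi(y \mid x) \, \rho_0(x) \, \dd x,
    \quad \text{where} \quad
    \pi^\varphi(y \mid x) = \frac{e^{\varphi(y)} \, \sfq_T(y \mid x)}{\cT_T[e^\varphi](x)}.
\end{equation}
For our purposes, \eqref{eq:model} can be taken as the definition of the model.

Let $Y_1, \dots, Y_n$ be independent observations with an unknown density $\rho_T^*$, and let $\Phi$ be a class of measurable log-potentials. The estimator is any $\widehat\varphi \in \Phi$ that minimizes the empirical Kullback--Leibler (KL) risk up to a tolerance $\opterr \geq 0$:
\begin{equation}
    \label{eq:erm}
    \frac1n \sum_{i = 1}^n \log \frac{\rho_T^*(Y_i)}{\rho_T^{\widehat\varphi}(Y_i)}
    \leq \inf_{\varphi \in \Phi} \frac1n \sum_{i = 1}^n \log \frac{\rho_T^*(Y_i)}{\rho_T^\varphi(Y_i)} + \opterr.
\end{equation}
The main theorem of \citet[Theorem 1]{puchkin25} is a fast-rate oracle inequality for $\widehat\rho_T = \rho_T^{\widehat\varphi}$. There are two obstacles to such a result. The normalizer $\cT_T[e^\varphi]$ can be exponentially small in $d$, so it is not clear that the loss is stable in $\varphi$. Also, the loss is unbounded in both directions.

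The original proof treats the first obstacle by comparing $\cT_T$ with its stationary limit, through the Kolmogorov equation and a Gronwall argument. For the second, it bounds an Orlicz norm, a variance, and a random covering number, and then invokes an external extension of the localization method of \citet{bartlett05} to unbounded classes. Twelve auxiliary lemmas are involved (D.1--D.5, E.1--E.4, and G.1--G.3 in that paper).

\paragraph*{Contribution}
We prove the theorem from scratch, replacing both arguments with direct computations.
\begin{itemize}
    \item By Jensen's inequality, a small normalizer affects the Lipschitz constant of the loss only through its logarithm. As a result, one quadratic function $H$ serves both as an upper bound on the loss and as its Lipschitz weight. The analysis of the semigroup becomes unnecessary.
    \item A pointwise inequality bounds the moment generating function of the loss by the KL-risk, for both signs of the argument at once. It requires no lower bound on the loss. Markov's inequality on a deterministic grid then takes the place of localization and of all its prerequisites.
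\end{itemize}

\paragraph*{Paper structure}
Section~\ref{sec:related_work} explains which ingredients come from earlier work, and Section~\ref{sec:notation} fixes notation. The theorem is stated in Section~\ref{sec:main_result} and proved in Section~\ref{sec:proof}. Appendix~\ref{sec:auxiliary} verifies two elementary facts used along the way.

\section{Related work}
\label{sec:related_work}

\paragraph*{Estimation of Schr\"odinger potentials}
Later papers study empirical risk minimization for unpaired data translation \citep{puchkin25b}, with a different objective \citep{belomestny26a}, and for data lying near a subspace under a long mixing horizon \citep{patarusau26}. As far as we know, the original proof is the only existing one for the theorem considered here. We keep several of its elementary parts. Our Step~1 is the computation behind Lemmas D.1 and E.1 of \citet{puchkin25}, Step~5 is their concluding argument, and they use the same Gaussian linearization as our Lemma~\ref{lem:gaussian}. Their Lemma D.2 also reduces stability of the loss to a moment under $\pi^\varphi$, but estimates it differently. Direct lower bounds on the normalizer appear in their Lemma D.5 and in the proof of Lemma A.4 of \citet{patarusau26}, which uses Jensen's inequality.

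\paragraph*{Likelihood ratio inequalities}
Control of the fluctuations of a log-likelihood ratio by the Hellinger distance or the KL-divergence is a classical idea \citep{wong95, birge98}. The principle that the lower tail of the logarithmic loss comes for free, and only the upper one needs an assumption, underlies the central and witness conditions of \citet{grunwald20}. Our Step~3 is a variant of these estimates. Its closest relative is Theorem 1 of \citet{kaji26}, which bounds an exponential moment by a Hellinger term plus a tail term. The monotonicity argument in Lemma~\ref{lem:scalar} comes from the usual proof of Bennett's inequality \citep[Section 2.7]{boucheron13}.

\paragraph*{Finite nets}
Combining a net with a Bernstein-type bound is standard as well. \citet[Section 5]{belomestny26b} obtain a KL oracle inequality in this way for McKean--Vlasov diffusions. They restrict the densities to a set where the likelihood ratios are bounded on both sides and then transfer the result back. Their bound has a constant factor in front of the approximation error, and its confidence level is limited by the chance that an observation leaves the set. Step~3 lets us work with the original densities, so neither loss occurs.

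\section{Notation}
\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and the operator norms, and $\|\cdot\|_\infty$ for the maximum norm. The random vector $Y$ has density $\rho_T^*$. The loss, the risk, and the empirical risk of $\varphi \in \Phi$ are
\[
    \ell_\varphi(y) = \log \frac{\rho_T^*(y)}{\rho_T^\varphi(y)},
    \qquad
    K(\varphi) = \E \ell_\varphi(Y) = \KL(\rho_T^*, \rho_T^\varphi),
    \qquad
    \widehat K(\varphi) = \frac1n \sum_{i = 1}^n \ell_\varphi(Y_i).
\]
The loss is only considered on the set $\{\rho_T^* > 0\}$, which contains the sample almost surely. We also use the non-negative functions
\[
    w(y) = 1 + \big\| \Sigma^{-1/2} (y - m) \big\|^2
    \quad \text{and} \quad
    g(u) = e^u - 1 - u,
\]
where $m$ and $\Sigma$ are the parameters of the reference process specified below.

\section{Main result}
\label{sec:main_result}

\subsection{Assumptions}

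The five assumptions are those of \citet{puchkin25}, with the same numbering. The first three describe the reference process and the two marginals.

\begin{As}
    \label{as:reference}
    The reference dynamics is $\dd X_t^0 = b (m - X_t^0) \, \dd t + \Sigma^{1/2} \, \dd W_t$ with $b > 0$, $m \in \R^d$, and $\Sigma \succ 0$. Thus, $\sfq_T(\cdot \mid x)$ is the density of $\cN\big(m + e^{-bT}(x - m), \sigma_T^2 \Sigma \big)$, where $\sigma_T^2 = (1 - e^{-2bT}) / (2b)$.
\end{As}

\begin{As}
    \label{as:source}
    Every $x \in \supp(\rho_0)$ satisfies $\|\Sigma^{-1/2}(x - m)\| \leq R$.
\end{As}

\begin{As}
    \label{as:target}
    We have $\rho_T^* \leq \rho_{\max}$ on $\R^d$, and $\E e^{u^\top Y} \leq e^{\mathtt v^2 \|u\|^2 / 2}$ for all $u \in \R^d$.
\end{As}

The other two control the growth and the parametrization of the log-potentials.

\begin{As}
    \label{as:growth}
    For some $L, M \geq 0$, all $\varphi \in \Phi$, and all $y \in \R^d$,
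    \[
        -L \big\| \Sigma^{-1/2} (y - m) \big\|^2 - M \leq \varphi(y) \leq M.
    \]
\end{As}

\begin{As}
    \label{as:lipschitz}
    The class has the form $\Phi = \{\varphi_\theta : \theta \in \Theta\}$ with $\Theta \subseteq [-1, 1]^D$, and, for some $\Lambda \geq 1$,
    \[
        |\varphi_\theta(y) - \varphi_{\theta'}(y)| \leq \Lambda \, w(y) \, \|\theta - \theta'\|_\infty,
        \qquad \theta, \theta' \in \Theta, \quad y \in \R^d.
    \]
\end{As}

The original version of Assumption~\ref{as:growth} also requires each $\varphi$ to be centered under the stationary law of $X^0$. We have dropped this condition because our proof does not use it.

\subsection{Oracle inequality}

\begin{Th}
    \label{th:main}
    Suppose that Assumptions \ref{as:reference}--\ref{as:lipschitz} hold, and let $n \geq 1$ and $\delta \in (0, 1)$. On an event of probability at least $1 - \delta$, every $\widehat\varphi$ obeying \eqref{eq:erm} satisfies
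    \begin{equation}
        \label{eq:oracle}
        \KL(\rho_T^*, \widehat\rho_T) - \inf_{\varphi \in \Phi} \KL(\rho_T^*, \rho_T^\varphi)
        \leq 2 \opterr + C \sqrt{\Gamma(n, \delta) \inf_{\varphi \in \Phi} \KL(\rho_T^*, \rho_T^\varphi)} + C \, \Gamma(n, \delta),
    \end{equation}
    where
    \[
        \Gamma(n, \delta) = \big( M + (L + 1)(d + \log n) \big) \, \frac{D \log(3 \Lambda n) + \log(e / \delta)}{n}
    \]
    and $C$ is determined by $R$, $T$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|m\|$, $b$, $\mathtt v$, and $\rho_{\max}$ alone.
\end{Th}

Theorem 1 of \citet{puchkin25} asserts \eqref{eq:oracle}, up to a constant depending on the same parameters, with $(M + Ld + d) \Upsilon(n, \delta)$ in place of $\Gamma(n, \delta)$, where
\[
    \Upsilon(n, \delta) = \frac{\log(en)}n \left( D \log\big(\Lambda (1 + M) n\big) + D \sqrt{d} + \log(e/\delta) \right).
\]
Since $M + (L + 1)(d + \log n) \leq (M + Ld + d) \log(en)$ and $\log 3 \leq 2 \sqrt d$, we always have
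\[
    \Gamma(n, \delta) \leq 2 (M + Ld + d) \, \Upsilon(n, \delta).
\]
Hence Theorem~\ref{th:main} implies the original statement for all values of the parameters. It also removes the terms $D \sqrt d$ and $D \log(1 + M)$ from the complexity, and replaces the product $d \log(en)$ by the sum $d + \log n$.

\citet{puchkin25} go on to bound the infimum in \eqref{eq:oracle} for ReLU networks. That approximation result is independent of the oracle inequality, and we do not revisit it. The two uniform deviation bounds that turn it into a convergence rate (Corollary 1 there) both follow from \eqref{eq:uniform} below with $\eps = 1/2$.

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

Assumptions \ref{as:reference}--\ref{as:target} enter only through three routine Gaussian bounds, checked in Lemma~\ref{lem:gaussian}. There is $c \geq 1$, depending on the same parameters as $C$, such that
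\begin{equation}
    \label{eq:gaussian}
    \rho_T^*(y) \leq e^{c (d + w(y))} \, \sfq_T(y \mid x),
    \qquad
    \cT_T\big[ e^{w / c} \big](x) \leq e^d,
    \qquad
    \E e^{w(Y) / c} \leq e^d
\end{equation}
for all $x \in \supp(\rho_0)$ and $y \in \R^d$. Below, $x$ always belongs to $\supp(\rho_0)$. The first two steps construct the function $H$. The last three use nothing about the densities $\rho_T^\varphi$ except the properties \eqref{eq:H} of this function.

\smallskip

\noindent\textbf{Step 1: upper bound on the loss.}
\quad
Assumption~\ref{as:growth} gives $\varphi \geq -Lw - M$ and $\cT_T[e^\varphi] \leq e^M$, so $\pi^\varphi(y \mid x) \geq e^{-2M - L w(y)} \, \sfq_T(y \mid x)$. We apply the first bound in \eqref{eq:gaussian} and integrate against $\rho_0$ to get
\begin{equation}
    \label{eq:upper}
    \ell_\varphi \leq 2M + cd + (L + c) \, w.
\end{equation}

\noindent\textbf{Step 2: stability of the loss.}
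\quad
Jensen's inequality and the second bound in \eqref{eq:gaussian} give $\cT_T[w](x) \leq cd$, and then
\[
    \log \cT_T[e^\varphi](x) \geq \cT_T[\varphi](x) \geq -M - cLd.
\]
Thus $\pi^\varphi(y \mid x) \leq e^{2M + cLd} \, \sfq_T(y \mid x)$. The factor is exponentially large, but we only use it under a logarithm:
\[
    \int w(y) \, \pi^\varphi(y \mid x) \, \dd y
    \leq c \log \int e^{w(y) / c} \, \pi^\varphi(y \mid x) \, \dd y
    \leq c \, (2M + cLd + d) =: A.
\]
Now let $\varphi = \varphi_\theta$, $\psi = \varphi_{\theta'}$, and $\eta = \Lambda \|\theta - \theta'\|_\infty$, so that $|\psi - \varphi| \leq \eta w$. By Jensen's inequality again,
\[
    \log \frac{\cT_T[e^\psi](x)}{\cT_T[e^\varphi](x)}
    = \log \int e^{\psi(y) - \varphi(y)} \, \pi^\varphi(y \mid x) \, \dd y
    \geq -\eta A.
\]
Therefore $\pi^\psi(y \mid x) \leq e^{\eta (w(y) + A)} \, \pi^\varphi(y \mid x)$. Integrating against $\rho_0$ and exchanging the roles of $\varphi$ and $\psi$, we find that $|\ell_\varphi - \ell_\psi| \leq \eta (w + A)$.

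To combine this with \eqref{eq:upper}, put
\[
    H = A + (L + c) \, w,
    \qquad
    a = c (L + c),
    \qquad
    V = A + ad.
\]
Then $A \geq 2M + cd$ and $(H - V) / a = w / c - d$. In view of the third bound in \eqref{eq:gaussian}, we have shown that
\begin{equation}
    \label{eq:H}
    \ell_{\varphi_\theta} \leq H,
    \qquad
    |\ell_{\varphi_\theta} - \ell_{\varphi_{\theta'}}| \leq \Lambda \|\theta - \theta'\|_\infty \, H,
    \qquad
    \E e^{(H(Y) - V) / a} \leq 1
\end{equation}
for all $\theta, \theta' \in \Theta$, where $1 \leq a \leq V$. In particular, $\E H(Y) \leq V$.

\smallskip

\noindent\textbf{Step 3: deviations for a single log-potential.}
\quad
Fix $\varphi \in \Phi$ and abbreviate $\ell = \ell_\varphi(Y)$. Since $\rho_T^\varphi$ is a probability density, $\E e^{-\ell} \leq 1$. The bounds $-e^{-\ell} \leq \ell \leq H(Y)$ show that $\ell$ is integrable, and
\begin{equation}
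    \label{eq:central}
    0 \leq \E g(-\ell) = \E e^{-\ell} - 1 + K(\varphi) \leq K(\varphi).
\end{equation}
Let $B = V + a \log n$ and $|\lambda| \leq 1 / B$. We claim that
\begin{equation}
    \label{eq:pointwise}
    g(\lambda \ell) \leq 2 B \lambda^2 \, g(-\ell) + e^{1 + (H(Y) - B) / a}.
\end{equation}
If $\ell \leq B$, the first term suffices, by the calculus inequality of Lemma~\ref{lem:scalar}. If $\ell > B$, the second one does, because $a \leq B$ and so $g(\lambda \ell) \leq e^{|\lambda| \ell} \leq e^{\ell / B} \leq e^{1 + (\ell - B) / a}$.

By \eqref{eq:H} and the choice of $B$, the last term in \eqref{eq:pointwise} has expectation at most $e / n$. Together with \eqref{eq:central}, this gives
\[
    \E e^{\lambda \ell}
    = 1 + \lambda K(\varphi) + \E g(\lambda \ell)
    \leq \exp\left\{ \lambda K(\varphi) + 2 B \lambda^2 K(\varphi) + \frac en \right\}.
\]
The observations are independent, so $\E \exp\big\{ n \lambda \big( \widehat K(\varphi) - K(\varphi) \big) - 2 n B \lambda^2 K(\varphi) \big\} \leq e^e$. Fix $\eps \in (0, 1/2]$. Markov's inequality with $\lambda = \pm \eps / (2B)$ yields
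\begin{equation}
    \label{eq:single}
    \p\left( \big| \widehat K(\varphi) - K(\varphi) \big| > \eps K(\varphi) + \frac{2 B t}{\eps n} \right) \leq 2 e^{e - t},
    \qquad t > 0.
\end{equation}

\noindent\textbf{Step 4: union bound over a grid.}
\quad
Cut $[-1, 1]^D$ into $\lceil 2 \Lambda n \rceil^D \leq N := (3 \Lambda n)^D$ equal cubes, each of side at most $1 / (\Lambda n)$. Select a point of $\Theta$ in every cube that meets $\Theta$, and set $t = \log(N / \delta) + 4$. By \eqref{eq:H}, independence, and Markov's inequality,
\[
    \p\left( \sum_{i = 1}^n \big( H(Y_i) - V \big) > a t \right) \leq e^{-t}.
\]
We discard this event, as well as the events in \eqref{eq:single} for the selected points. Their total probability is at most $(1 + 2 e^e N) e^{-t} \leq (1 + 2 e^e) e^{-4} \delta < \delta$.

For any $\varphi = \varphi_\theta \in \Phi$, let $\psi$ correspond to the point selected in a cube containing $\theta$. Then $|\ell_\varphi - \ell_\psi| \leq H / n$ by \eqref{eq:H}. On the remaining event, since $a \leq V \leq B$,
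\[
    |K(\varphi) - K(\psi)| \leq \frac Bn
    \quad \text{and} \quad
    \big| \widehat K(\varphi) - \widehat K(\psi) \big| \leq \frac{V + at / n}{n} \leq \frac{B (1 + t)}n.
\]
Passing from $\psi$ to $\varphi$ on both sides of the deviation bound therefore costs at most $B (2 + \eps + t) / n \leq Bt / (\eps n)$. Hence, with probability at least $1 - \delta$,
\begin{equation}
    \label{eq:uniform}
    \big| \widehat K(\varphi) - K(\varphi) \big| \leq \eps K(\varphi) + \frac r\eps
    \quad \text{for all $\varphi \in \Phi$,}
    \quad \text{where} \quad
    r = \frac{3 B t}n.
\end{equation}

\noindent\textbf{Step 5: choice of $\eps$.}
\quad
Let $K^\circ = \inf_{\varphi \in \Phi} K(\varphi)$. From \eqref{eq:uniform} and \eqref{eq:erm},
\[
    (1 - \eps) K(\widehat\varphi)
    \leq \widehat K(\widehat\varphi) + \frac r\eps
    \leq \inf_{\varphi \in \Phi} \widehat K(\varphi) + \opterr + \frac r\eps
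    \leq (1 + \eps) K^\circ + \opterr + \frac{2r}\eps.
\]
Take the non-random value $\eps = \min\{1/2, \sqrt{r / K^\circ}\}$, with $\eps = 1/2$ if $K^\circ = 0$. Subtracting $(1 - \eps) K^\circ$ and dividing by $1 - \eps \geq 1/2$, we arrive at
\[
    K(\widehat\varphi) - K^\circ
    \leq 2 \opterr + 4 \eps K^\circ + \frac{4r}\eps
    \leq 2 \opterr + 8 \sqrt{r K^\circ} + 8 r.
\]
Finally,
\[
    B = A + a (d + \log n) \leq 2 c^2 \big( M + (L + 1)(d + \log n) \big)
    \quad \text{and} \quad
    t \leq 4 \big( D \log(3 \Lambda n) + \log(e / \delta) \big).
\]
Thus $r \leq 24 c^2 \, \Gamma(n, \delta)$, which proves \eqref{eq:oracle}.
\myendproof

\appendix

\section{Auxiliary results}
\label{sec:auxiliary}

\begin{Lem}
    \label{lem:gaussian}
    Under Assumptions \ref{as:reference}--\ref{as:target}, the bounds \eqref{eq:gaussian} hold with some $c \geq 1$ determined by $R$, $T$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|m\|$, $b$, $\mathtt v$, and $\rho_{\max}$.
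\end{Lem}

\begin{Lem}
    \label{lem:scalar}
    If $B \geq 1$, $|\lambda| \leq 1 / B$, and $u \leq B$, then $g(\lambda u) \leq 2 B \lambda^2 g(-u)$.
\end{Lem}

\subsection{Proof of Lemma \ref{lem:gaussian}}

The formula for the Gaussian density gives
\[
    \log \frac{\rho_{\max}}{\sfq_T(y \mid x)}
    \leq \log \rho_{\max} + \frac d2 \log\big( 2 \pi \sigma_T^2 \|\Sigma\| \big) + \frac{w(y) + R^2}{\sigma_T^2},
\]
which proves the first bound for all sufficiently large $c$. Next, suppose that a random vector $X$ satisfies $\E e^{u^\top X} \leq e^{\|u\|^2 / 2}$ for all $u \in \R^d$, and let $\gamma \sim \cN(0, I_d)$ be independent of it. Then
\[
    \E e^{\|X\|^2 / 4} = \E e^{\gamma^\top X / \sqrt 2} \leq \E e^{\|\gamma\|^2 / 4} = 2^{d / 2}.
\]
A vector with density $\sfq_T(\cdot \mid x)$ can be written as $\xi = m + e^{-bT} (x - m) + \sigma_T \Sigma^{1/2} Z$ with $Z \sim \cN(0, I_d)$. We have
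\[
    w(\xi) \leq 1 + 2 R^2 + 2 \sigma_T^2 \|Z\|^2
    \quad \text{and} \quad
    w(Y) \leq 1 + 2 \|\Sigma^{-1}\| \, \|m\|^2 + 2 \|\Sigma^{-1}\| \, \mathtt v^2 \, \|Y / \mathtt v\|^2.
\]
Each right-hand side has the form $\alpha + \beta \|X\|^2$ with $X$ as above. For $c \geq \max\{2 \alpha, 4 \beta\}$ we get $\E e^{(\alpha + \beta \|X\|^2) / c} \leq e^{1/2} \, 2^{d/2} \leq e^d$, and the other two bounds follow.
\myendproof

\subsection{Proof of Lemma \ref{lem:scalar}}

By Taylor's formula, $g(z) = z^2 \kappa(z)$, where $\kappa(z) = \int_0^1 (1 - s) e^{sz} \, \dd s$ is positive and increasing on $\R$. It suffices to show that $\kappa(\lambda u) \leq 2 B \kappa(-u)$. For $u \leq 0$, this follows from $\lambda u \leq -u$. For $0 < u \leq B$,
\[
    \kappa(\lambda u) \leq \kappa(1) = e - 2 < \frac 2e = 2 g(-1) \leq \frac{2 g(-B)}B = 2 B \kappa(-B) \leq 2 B \kappa(-u),
\]
where $g(-1) \leq g(-B) / B$ holds because $g$ is convex and $g(0) = 0$.
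\myendproof

\end{document}
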